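# How hard is it to compare graphs? Isomorphism with near-linear communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness results for graph neural networks are often obtained by splitting the input between two parties and counting the bits they must exchange. For the task of outputting the isomorphism class of a graph, this gives a quadratic bound. This paper determines, up to logarithmic factors, the cost of deciding whether two graphs on $n$ nodes are isomorphic. It is shown that a randomized protocol needs only $O(n\log^7 n)$ bits, however the entries of the adjacency matrices are divided, and that $\Omega(n)$ bits are necessary already for trees. The best previous upper bound was $O(n^{3/2}\log n)$. The result follows from a general theorem: for every permutation group $\Gamma$ acting on the positions of an $N$-bit string, and every division of the positions, the symmetries of the string in $\Gamma$ can be computed with $O(\log|\Gamma|\cdot\log^6 N)$ bits. Consequently, once a small probability of error is allowed, no reduction to two-party communication can prove that comparing graphs requires more than near-linear capacity.

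## 1 Introduction

The power of a graph neural network is usually measured by the graphs it can tell apart. Anonymous message-passing neural networks (MPNN) are limited by the Weisfeiler-Lehman test [1, 2]. Identifiers and random features remove this limitation [3, 4], and the question becomes one of resources.

Loukas [5] proposed *communication capacity* as the relevant resource. If the nodes are split between Alice and Bob, a forward pass becomes a communication protocol. He proved that outputting the isomorphism class requires capacity $\Omega(n)$ for trees and $\Omega(n^2)$ for connected graphs. The same holds for isomorphism tests that compare injective embeddings of the classes.

The quadratic bound reflects the length of the output, since there are $2^{\Theta(n^2)}$ classes. It leaves open how much information must be exchanged to *compare* two graphs. Deterministic protocols need $\Omega(n^2)$ bits for this task too [6, 7]. For randomized protocols, three results are known:

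- If Alice holds all of $G$ and Bob holds all of $G'$, then $O(\log n)$ bits suffice [8].
- If one party knows all of $G'$, it can compare a fingerprint of $G$ with every relabeling of $G'$. This takes $O(n\log n)$ bits, as shown by Levi and Medina [9].
- If both graphs are split, the best bound is $O(n^{3/2}\log n)$. It follows from the recent one-pass streaming algorithm of Chen, Cheung, Hsiang and Tsai [7].

The last case is the one that arises when a network processes both graphs. To my knowledge, a bound of $n^{1+o(1)}$ was available there only under the promise that non-isomorphic inputs are $\Omega(n^2)$ edits apart [10].

### 1.1 The cost of symmetry and its consequences for distinguishing graphs

This paper shows that the randomized communication complexity of exact graph isomorphism, under the worst division of the input, is $\tilde\Theta(n)$. Thus general graphs are, up to logarithmic factors, no harder to compare than trees. At the same cost the parties obtain all isomorphisms and both automorphism groups.

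The protocol uses no property of graphs. It solves the *string isomorphism* problem [11, 12] for an arbitrary permutation group $\Gamma$. Its cost exceeds that of writing down one element of $\Gamma$ by a factor polylogarithmic in the input length.

**Origin of the techniques.** The main tool is an entropy inequality for random permutations (Lemma C.1). Its closest relative is a bound of Brakensiek and Guruswami [13] for sparse distributions over a code, which builds on Gilmer's entropy method [14]. Their argument, like the one here, combines many independent samples and compares the resulting entropy with a global upper bound. Here the samples are composed in a group, and entropy increments are read as mutual information, as in Kaimanovich and Vershik [15]. The protocol also borrows four standard ideas: the minimax principle [16], charging mistakes to a decrease in uncertainty [17], naming a sample by its place in a shared random list [18], and merging components in the manner of Borůvka [19].

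## 2 Communication complexity for graphs and strings

All logarithms are to base 2. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors.

### 2.1 Message-passing networks and their capacity

In each layer of an MPNN, every node sends messages to its neighbors and updates its state. Messages are words over an alphabet of $s$ symbols. A *randomized* MPNN may draw its weights and additional features at random, independently of the input.

Split the nodes into $\mathcal V_a$ and $\mathcal V_b$. As in [5], Alice knows the subgraph on $\mathcal V_a$, Bob knows the subgraph on $\mathcal V_b$, and both know the edges in between. The *communication capacity* $c_g$ of a network $g$ is the maximum number of symbols that pass between the two sides in a forward pass. Messages to and from a global state are counted as well. By running the nodes on their own side, the parties can simulate $g$ with $O(c_g\log s)$ bits.

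### 2.2 Communication complexity

I will use Yao's model [20] with an arbitrary division of the input. The input is a string $z\in\{0,1\}^U$, where $U$ is a set of $N\ge2$ positions. A partition $U=U_a\sqcup U_b$ is fixed. Alice sees the restriction $z_a$ of $z$ to $U_a$, and Bob sees $z_b$. They share random bits and have unlimited computational power. The cost of a protocol is the maximum number of bits exchanged. A protocol *computes* a function if, on every input, both parties output its value with probability at least $9/10$.

For a graph, $U$ is the set of pairs of nodes. A split of the nodes is a special case, whatever the size of the cut: give the pairs that both parties know to Alice.

### 2.3 Symmetries of strings

Let $\Gamma$ be a nontrivial group of permutations of $U$, known to both parties. The automorphism group of $z$ in $\Gamma$ is
$$
\operatorname{Aut}(z)=\{\sigma\in\Gamma:\ z(\sigma(i))=z(i)\text{ for all } i\in U\}.
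$$
When $\Gamma$ is the symmetric group $S_n$ acting on pairs of nodes, this is the automorphism group of a graph.

## 3 Tight bounds for comparing graphs

**Theorem 3.1.** *Let the adjacency bits of graphs on $n\ge 3$ nodes be divided between Alice and Bob in any way, possibly a different one for each graph.*

1. *For two graphs $G$ and $G'$, the parties can compute with $O(n\log^7 n)$ bits whether $G\cong G'$, the set of all isomorphisms, and both automorphism groups.*
2. *They can sort $k$ graphs into isomorphism classes with $O(n\log^7(kn))$ bits per graph.*
3. *For some division, deciding whether $G\cong G'$ requires $\Omega(n)$ bits. This holds even if $G'$ is a fixed tree, $G$ is a tree, and the division is a split of the nodes.*

The second statement concerns the classification of a whole dataset. Naming the class of a graph among all possible classes takes $\Theta(n^2)$ bits. Naming it among the classes that occur in a dataset of polynomial size takes $\tilde O(n)$ bits per graph.

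Section 3.1 derives the theorem, and Section 3.2 turns to MPNN.

### 3.1 Communication complexity analysis

#### 3.1.1 Arbitrary groups and graphs

**Theorem 3.2 (Upper bound).** *For every nontrivial permutation group $\Gamma$ on $N$ positions and every partition of the positions, $\operatorname{Aut}(z)$ can be computed with*
$$
O\big(\log|\Gamma|\cdot\log^6 N\big)
$$
*bits. The implied constant is absolute.*

To obtain the first two parts of Theorem 3.1, let $z$ be the concatenation of $k$ graphs. Let $\Gamma=S_n\wr S_k$ be the group that relabels each graph and permutes the graphs. Then $N\le kn^2$ and $\log|\Gamma|\le kn\log(kn)$. A bijection $\varphi$ is an isomorphism from graph $i$ to graph $j\ne i$ exactly when $\operatorname{Aut}(z)$ contains the element that exchanges these graphs through $\varphi$ and $\varphi^{-1}$ and fixes the others. The automorphisms of a single graph are read off in the same way.

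Other structures only require a different $U$. Graphs whose nodes and edges carry $b$-bit attributes cost $O(n\log n\cdot\log^6(nb))$ bits. Hypergraphs of any fixed rank cost $\tilde O(n)$ bits. Two Boolean functions of $n$ variables, given by truth tables of $2^n$ bits, can be compared up to a renaming of the variables with $O(n^7\log n)$ bits.

**The difficulty.** A permutation may match some of Alice's positions with each other, and likewise for Bob. Each party therefore has a private set of permutations that survive its own tests. Intersecting arbitrary private sets is expensive, so the protocol has to use the group structure.

**The idea.** Fix an input distribution and let $\pi$ be a uniformly random element of $\operatorname{Aut}(z)$. Write $L=\log|\Gamma|$. Suppose that, given the conversation so far, $z$ carries at most $t$ bits of information about $\pi$. The protocol halves $t$ at cost $\tilde O(L)$.

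The parties maintain a public partition of $U$ such that $z$ is constant on every part. The values on the parts are mostly never communicated. Set a threshold $\delta$ slightly below $t/L$, and distinguish two kinds of parts.

- Some parts are connected to another part by $\pi$ with probability above $\delta$. About $1/\delta$ plausible permutations suffice to merge all of these, however many there are. Each permutation costs about $t$ bits to name, so the total is $\tilde O(L)$.
- The remaining parts are set aside. Lemma C.1 shows that their images under $\pi$ have *joint* entropy $\tilde O(\delta L)$, which is a small fraction of $t$.

After logarithmically many rounds of merging, every part has been set aside. The images of the parts then determine $\pi$ up to a known group of automorphisms. The full proof is in Appendix B.1.

#### 3.1.2 Trees

**Theorem 3.3 (Lower bound).** *For every sufficiently large $n$, there are a tree $G'$ on $n$ nodes and a split of $n$ nodes such that deciding whether a tree $G$ is isomorphic to $G'$ requires $\Omega(n)$ bits.*

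This is the third part of Theorem 3.1. The proof, in Appendix B.2, is a routine reduction from set disjointness.

### 3.2 Consequences for message-passing neural networks

**Corollary 3.1.** *Let the alphabet size $s$ be constant.*

1. *A randomized MPNN that recognizes the tree of Theorem 3.3 with probability $9/10$, the answer being read from a designated node, has capacity $c_g=\Omega(n)$ across the split in that theorem.*
2. *Fix any distribution over pairs of graphs, any split of their nodes, and $\eta\in(0,1/2]$. Some deterministic protocol of cost $O(n\log^7 n\cdot\log(1/\eta))$ finds all isomorphisms and both automorphism groups, except with probability $\eta$ over the input.*

*Proof.* The first claim follows from the simulation in Section 2.1. For the second, repeat the protocol of Theorem 3.1 $O(\log(1/\eta))$ times and take the majority output. Then fix the random bits that do best on the distribution. ∎

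The second claim limits the method of [3, 5]. Suppose capacity is bounded from below by the two-party complexity of testing isomorphism, detecting symmetry or computing node orbits. If an inverse-polynomial error is tolerated, the resulting bound is at most $\tilde O(n)$, for every choice of hard instances and every cut.

The corollary does not construct a network of small depth and width. It accounts only for the information that crosses the split.

## 4 Conclusion

The randomized two-party communication complexity of graph isomorphism is $\tilde\Theta(n)$ under the worst division of the input, whereas the deterministic complexity is $\Theta(n^2)$. More generally, finding the symmetries of a string costs little more than describing one element of the group.

The protocol is highly interactive and is not computationally efficient. It also uses the fact that every input bit is known to one of the parties. It therefore does not improve the streaming bound of [7], nor cover the model in which each party holds a private list of edges. It remains open whether $\tilde O(n)$ bits suffice in those models, and whether they suffice to compute a canonical labeling under an arbitrary division.

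## A Information theory: basics

Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. Besides the chain rule, four standard facts are needed. Here $\alpha,\beta$ are distributions and $E$ is an event.

- **(F1)** $I(X;Z)$ is the expectation over $Z$ of $\mathrm{KL}(\mathrm{law}(X\mid Z)\,\|\,\mathrm{law}(X))$.
- **(F2)** If $\alpha(E)\le\beta(E)/2$, then $\mathrm{KL}(\alpha\|\beta)\ge\beta(E)/8$.
- **(F3)** $\mathrm{KL}(\alpha\|\beta)\ge\alpha(E)\log(1/\beta(E))-1$.
- **(F4)** If $W$ takes at most $2^L$ values and can be guessed from $Z$ with error at most $\eta$, then $H(W\mid Z)\le2\sqrt\eta+\eta L$.

Facts (F2) and (F3) follow by passing to the indicator of $E$. For (F2), the relative entropy between coins of bias $x\le y$ is at least $(y-x)^2/(2y)$. Fact (F4) is Fano's inequality, combined with the bound $2\sqrt x$ on the binary entropy of $x$.

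## B Deferred proofs

### B.1 Proof of Theorem 3.2

Write $L=\log|\Gamma|$, so that $1\le L\le N^2$. Fix an order on the subsets of $U$. Whenever the first of several parts is chosen, this order is meant.

#### B.1.1 Reduction to a fixed distribution

An *ideal protocol* is a deterministic protocol with two kinds of steps. Either one party sends a bit, or each party privately specifies a string and both learn whether the two strings are equal. The transcript records the bits and the outcomes of the tests. It is a function of $z$.

**Lemma B.1.** *For every distribution $\mathbb D$ on $\{0,1\}^U$, some ideal protocol outputs $\operatorname{Aut}(z)$ with probability at least $99/100$ over $z\sim\mathbb D$ and takes at most $S=O(L\log^5N)$ steps in expectation. The bound $S$ does not depend on $\mathbb D$.*

The lemma implies the theorem. Stop the protocol after $100S$ steps. By Markov's inequality, its error under $\mathbb D$ is at most $2/100$. Ideal protocols of this length have finitely many input-output behaviors. The minimax theorem therefore gives a distribution over them that errs with probability at most $2/100$ on every input.

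Sample such a protocol with the shared randomness. Replace each equality test by a comparison of $\lceil\log(10^4S)\rceil=O(\log N)$ random hash bits. This adds at most $1/100$ to the error, and the cost is $O(L\log^6N)$.

It remains to prove Lemma B.1. Let $z\sim\mathbb D$ and, given $z$, let $\pi$ be uniform in $\operatorname{Aut}(z)$. The parties never see $\pi$, but they know $\mathbb D$ and can compute its conditional distributions. Only inputs in the support of $\mathbb D$ are considered below. A subscript $T$, as in $\Pr_T$ or $I_T$, means conditioning on a particular value of the transcript.

#### B.1.2 Configurations

A *configuration* is a partition of $U$ in which each part is marked *active* or *frozen*. The protocol maintains a configuration that is determined by the transcript and satisfies the invariant
$$
\text{every input consistent with the transcript is constant on every part.}\tag{$\star$}
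$$
The value of $z$ on a part $P$ is denoted by $z(P)$.

For $\sigma\in\Gamma$, form a graph on the parts in which $P$ and $Q$ are adjacent if $\sigma(P)\cap Q\neq\emptyset$ or $\sigma(Q)\cap P\ne\emptyset$. Call its connected components *$\sigma$-components*. They are the same for $\sigma$ and $\sigma^{-1}$. Say that $\sigma$ *links* an active part $P$ if the $\sigma$-component of $P$ contains another active part. The *footprint* of $\sigma$ is
$$
Y(\sigma)=\big(\sigma(Q),\,\sigma^{-1}(Q)\big)_{Q\text{ frozen}}.
$$

For a party $q\in\{a,b\}$ and an active part $P$, let $E_{P,q}$ be the set of all $\sigma\in\Gamma$ such that the $\sigma$-component of $P$ contains an active part, other than $P$, that meets $U_q$. Call the first such part the *partner* $p_q(P,\sigma)$. Three properties are immediate:

- $\sigma$ links $P$ if and only if $\sigma\in E_{P,a}\cup E_{P,b}$.
- By $(\star)$, party $q$ knows the value $z(p_q(P,\sigma))$.
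- If $\sigma\in\operatorname{Aut}(z)$, adjacent parts have the same value. Hence
$$
z(P)=z(p_q(P,\sigma))\quad\text{for all }\sigma\in E_{P,q}\cap\operatorname{Aut}(z).\tag{1}
$$

#### B.1.3 The check

The following subroutine has a parameter $\delta\in(0,1/16]$ and does not change the configuration. Let $T$ be the transcript at its start, and define
$$
\mu=\mathrm{law}(\pi\mid T),\qquad \nu_q=\mathrm{law}(\pi\mid T,z_q),\qquad \mathcal A_q=\{P\text{ active}:\mu(E_{P,q})>\delta\}.
$$
Both parties know $\mu$, $\mathcal A_a$ and $\mathcal A_b$, and party $q$ knows $\nu_q$. These objects stay fixed during the check. The following is done for each $q\in\{a,b\}$.

1. Party $q$ announces $M_q$, the first $P\in\mathcal A_q$ with $\nu_q(E_{P,q})<\delta/2$. If there is none, $M_q=\bot$.
2. For each $P\in\mathcal A_q$, party $q$ privately chooses the bit $x_{P,q}$ that maximizes the $\nu_q$-probability of
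$$
F_{P,q}=\{\sigma\in E_{P,q}:z(p_q(P,\sigma))=x_{P,q}\},
$$
taking $0$ in case of a tie. The parties compute $D_q$, the first $P\in\mathcal A_q$ with $x_{P,q}\ne z(P)$. If there is none, $D_q=\bot$.
3. Let $\nu_q^+=\mathrm{law}(\pi\mid T,z_q,D_q)$. Party $q$ announces $B_q=1$ if $\nu_q^+(E_{P,q})<\delta/4$ for some $P\in\mathcal A_q$, and $B_q=0$ otherwise.

The check *passes* if $M_q=D_q=\bot$ and $B_q=0$ for both parties. Otherwise it *fails*.

A check takes $O(\log N)$ steps. To compute $D_q$, party $q$ names the first wrong guess among the parts that meet $U_q$. The other party knows the values of all remaining parts. The first wrong guess among those is found by binary search with equality tests.

A check that is likely to fail reveals information. Define the potential
$$
\Phi(T)=I_T(\pi;z)+I_T(\pi;z\mid z_a)+I_T(\pi;z\mid z_b).
$$
Since $z_a$ and $z_b$ are functions of $z$, we have $0\le\Phi(T)\le3I_T(\pi;z)$.

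**Lemma B.2.** *A check started at $T$ decreases $\Phi$ in expectation by at least $\frac{\delta}{32}\Pr_T[\text{the check fails}]$.*

*Proof.* The record $R$ of the check is a function of $z$, and it determines every $M_q$ and $D_q$. By the chain rule, the expected decrease equals
$$
I_T(\pi;R)+\sum_q I_T(\pi;R\mid z_q)\ \ge\ \sum_q\Big(\tfrac12I_T(\pi;M_q)+I_T(\pi;D_q\mid z_q)\Big).\tag{2}
$$

Given $M_q=P$, the law of $\pi$ is an average of distributions $\nu_q$ that give $E_{P,q}$ probability below $\delta/2$. On the other hand, $\mu(E_{P,q})>\delta$. By (F1) and (F2),
$$
I_T(\pi;M_q)\ge\tfrac\delta8\Pr\nolimits_T[M_q\ne\bot].
$$

Next fix $z_q$ with $M_q=\bot$. This fixes the guesses of $q$ and the sets $F_{P,q}$. For every $P\in\mathcal A_q$ we have $\nu_q(E_{P,q})\ge\delta/2$, and hence $\nu_q(F_{P,q})\ge\delta/4$.

If $D_q=P$, then $z(P)\ne x_{P,q}$, so (1) gives $\nu_q^+(F_{P,q})=0$. If $B_q=1$, then $\nu_q^+(E_{P,q})\le\nu_q(E_{P,q})/2$ for some $P\in\mathcal A_q$. In either case, (F2) gives $\mathrm{KL}(\nu_q^+\|\nu_q)\ge\delta/32$. By (F1),
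$$
I_T(\pi;D_q\mid z_q)\ge\tfrac\delta{32}\Pr\nolimits_T\big[M_q=\bot\text{ and }(D_q\ne\bot\text{ or }B_q=1)\big].
$$
Taken over both parties, the events in the last two displays cover every failure. Substituting into (2) proves the lemma. ∎

#### B.1.4 A phase

Let $r=\lceil(4/\delta)\ln(2N)\rceil$. A *phase* consists of four steps.

1. While the current transcript $T$ satisfies $\Pr_T[\text{a check would fail}]>1/2$, run a check. Both parties can evaluate this condition. Let $T^*$ be the transcript when the loop ends.
2. Run one more check. If it fails, the phase ends. In the next two steps, $\mu$, $\mathcal A_q$, $x_{P,q}$ and $\nu_q^+$ refer to this check.
3. Each party $q$ names a *good* tuple $(\sigma_1,\dots,\sigma_r)$. This means that every $\sigma_j$ is in the support of $\nu_q^+$, and that for every $P\in\mathcal A_q$ some $\sigma_j$ belongs to $E_{P,q}$.
4. For each $q$ and $P\in\mathcal A_q$, join $P$ to $p_q(P,\sigma_j)$, where $\sigma_j$ is the first element of $q$'s tuple in $E_{P,q}$. Replace each connected group of joined parts by its union, which is active. Freeze every active part that was joined to no other.

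**Lemma B.3.** *Let $T$ and $T'$ be the transcripts before and after a phase, and let $Y$ and $Y'$ be the corresponding footprints of $\pi$. Suppose that $(\star)$ holds at the start and that $I(\pi;z\mid T)\le t$. Then:*

- *(a) The phase can be carried out in $O((1+t/\delta)\log N)$ expected steps.*
- *(b) The invariant $(\star)$ holds at the end.*
- *(c) The expected number of active parts is multiplied by at most $3/4$.*
- *(d) $H(Y'\mid T')\le H(Y\mid T)+O(\delta L\log(N/\delta))$.*

*Proof of (a).* By Lemma B.2, each iteration of the loop decreases $\Phi$ by at least $\delta/64$ in conditional expectation. The potential is nonnegative and initially has expectation at most $3t$. The expected number of iterations is thus at most $192t/\delta$.

For step 3, fix $T^*$ and suppose that the check passed. Since $B_q=0$, a tuple of $r$ independent samples from $\nu_q^+$ is good with probability at least $1-N(1-\delta/4)^r\ge1/2$. Let $\mathcal G$ be the set of good tuples, which party $q$ knows. Applying (F3) to the product distributions gives
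$$
\log\frac1{\mu^{\otimes r}(\mathcal G)}\le2r\,\mathrm{KL}(\nu_q^+\|\mu)+2.
$$

Consider an infinite public list of independent tuples drawn from $\mu^{\otimes r}$. Party $q$ sends the index $J$ of the first good one, using a prefix code of length at most $2\log J+1$. The index is geometric with mean $1/\mu^{\otimes r}(\mathcal G)$. By Jensen's inequality, the expected length is at most $4r\,\mathrm{KL}(\nu_q^+\|\mu)+5$. This bound also holds when the check fails, since nothing is sent.

By (F1), the average of $\mathrm{KL}(\nu_q^+\|\mu)$ over the inputs consistent with $T^*$ is
$$
I_{T^*}(\pi;z_q,D_q)\le I_{T^*}(\pi;z).
$$
For each $T^*$ and $q$, fix a list that does at least as well as a random one, so that the protocol is deterministic. Because $T^*$ extends $T$ and is a function of $z$, we have $I(\pi;z\mid T^*)\le t$. Each party therefore sends at most $4rt+5$ bits in expectation.

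*Proof of (b).* Suppose that $P$ is joined to $P'=p_q(P,\sigma_j)$. Since $\sigma_j$ is in the support of $\nu_q^+$, there is an input $z'$ consistent with $T^*$ such that $z'_q=z_q$, $D_q(z')=\bot$ and $\sigma_j\in\operatorname{Aut}(z')$. The guesses of $q$ are the same for $z$ and $z'$, and they are correct for both. Hence
$$
z(P)=x_{P,q}=z'(P)=z'(P')=z(P').
$$
The third equality is (1) for $z'$. The fourth holds because both strings are constant on $P'$ and agree on the nonempty set $P'\cap U_q$.

*Proof of (c).* Given $T^*$, the last check passes with probability at least $1/2$. If it does, every new active part contains at least two old ones. If it does not, the configuration is unchanged.

*Proof of (d).* Let $\mathcal C$ be the set of active parts outside $\mathcal A_a\cup\mathcal A_b$ at $T^*$, and let
$$
W=\big(\pi(P),\pi^{-1}(P)\big)_{P\in\mathcal C}.
$$
Every newly frozen part belongs to $\mathcal C$, so $Y'$ is a function of $(T',Y,W)$. Moreover, $T'$ determines $T^*$ and $T$. It follows that
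$$
H(Y'\mid T')\le H(Y\mid T)+H(W\mid Y,T^*).
$$

Fix $T^*$, so that $\pi$ has law $\mu$. Each $P\in\mathcal C$ is linked by $\pi$ with probability at most $2\delta$. Let $\pi'$ be a conditionally independent copy of $\pi$ given $Y$. It also has law $\mu$, and it has the same footprint as $\pi$. By Lemma C.2, for each $P\in\mathcal C$,
$$
\Pr\nolimits_{T^*}\big[\pi(P)\ne\pi'(P)\text{ or }\pi^{-1}(P)\ne\pi'^{-1}(P)\big]\le4\delta.
$$
Apply Lemma C.1 with $\varepsilon=4\delta$, once to $(\pi,Y)$ and once to $(\pi^{-1},Y)$. Adding the two bounds gives $H_{T^*}(W\mid Y)=O(\delta L\log(N/\delta))$ for every $T^*$. ∎

#### B.1.5 A stage

Let $1/100<t\le L$. For an absolute constant $C\ge16$ chosen below, set
$$
\delta=\frac{t}{CL\log^2N},\qquad \kappa=\big\lceil\log_{4/3}(400N^3)\big\rceil.
$$
A *stage with parameter $t$* resets the configuration to $N$ active singletons, which satisfies $(\star)$, and runs $\kappa$ phases. Its result is the group
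$$
K=\{\sigma\in\Gamma:\sigma(P)=P\text{ for every part }P\text{ of the final configuration}\}.
$$
Both parties know $K$, and $(\star)$ implies $K\subseteq\operatorname{Aut}(z)$.

**Lemma B.4.** *Suppose that $I(\pi;z\mid T)\le t$ before the stage. Then the stage takes $O(L\log^4N)$ expected steps, and its final transcript $T'$ satisfies*
$$
I(\pi;z\mid T')+\mathrm E\left[\log\frac{|\operatorname{Aut}(z)|}{|K|}\right]\le\frac t2.\tag{3}
$$

*Proof.* Extending the transcript cannot increase $I(\pi;z\mid T)$, so Lemma B.3 applies to every phase. The cost follows from part (a), since $t/\delta=CL\log^2N$ and $\kappa=O(\log N)$.

The initial footprint is empty. By part (d), the final footprint $Y'$ satisfies
$$
H(Y'\mid T')=O\big(\kappa\,\delta L\log(N/\delta)\big)=t\cdot O\Big(\frac{\log C}{C}\Big),
$$
where we used $N/\delta\le100CN^5$. Choose $C$ so that the right-hand side is at most $t/4$.

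By part (c), some active part remains with probability at most $N(3/4)^\kappa\le1/(400N^2)$. This event is determined by $T'$. If no active part remains, $Y'$ lists $\pi(P)$ for every part $P$, and so it determines the coset $\pi K$. In the other case, the coset has entropy at most $L\le N^2$. Therefore
$$
H(\pi K\mid T')\le\frac t4+\frac1{400}\le\frac t2.
$$
Finally,
$$
H(\pi\mid T')\le H(\pi K\mid T')+\mathrm E[\log|K|]
\quad\text{and}\quad
H(\pi\mid z,T')=\mathrm E[\log|\operatorname{Aut}(z)|].
$$
Subtracting the second relation from the first gives (3). ∎

*Proof of Lemma B.1.* Initially $I(\pi;z)\le L$. Run stages with parameters $t=L,L/2,L/4,\dots$, and stop after the first one with $t\le1/50$. Both terms on the left of (3) are nonnegative, so each stage establishes the hypothesis of the next. There are $O(\log N)$ stages, for a total of $O(L\log^5N)$ expected steps.

Output the group $K$ of the last stage. If $K\ne\operatorname{Aut}(z)$, then $|\operatorname{Aut}(z)|/|K|\ge2$. By (3), this has probability at most $t/2\le1/100$. ∎

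This completes the proof of Theorem 3.2.

### B.2 Proof of Theorem 3.3

Deciding whether sets $X_a,X_b\subseteq\{1,\dots,k\}$, held by Alice and Bob, are disjoint requires $\Omega(k)$ bits of randomized communication [21]. Alice pads her set to size $k$ with elements of $\{k+1,\dots,2k\}$. Bob does the same with elements of $\{2k+1,\dots,3k\}$. The intersection is unchanged.

Alice's nodes are a root $o$, nodes $u_1,\dots,u_{3k}$, and $k$ spare nodes. Bob's nodes are $v_1,\dots,v_{3k}$ and $k$ spare nodes. The edges $ou_i$ and $u_iv_i$ are always present. Alice attaches one spare node to each $u_i$ with $i\in X_a$, and Bob attaches one to each $v_i$ with $i\in X_b$. The result is a tree $G$ on $8k+1$ nodes.

For $k\ge2$, the root is the only node of degree greater than three. If the sets intersect, some branch at the root has four nodes. If they are disjoint, there are exactly $k$ branches of each of three shapes, all with at most three nodes. In that case $G$ is isomorphic to a fixed tree $G'$. Testing $G\cong G'$ thus decides disjointness. Other values of $n$ are reached by attaching at most seven more leaves to the root. ∎

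## C Helpful lemmata

The first lemma says that, if the image of each set in a family is nearly predictable, then all the images together have small entropy. The size of the family enters only through its logarithm.

**Lemma C.1.** *Let $\Gamma$ be a permutation group on $U$ with $L=\log|\Gamma|\ge1$. Let $\pi\in\Gamma$ and $Y$ be random variables with finite range, and let $\pi'$ be a conditionally independent copy of $\pi$ given $Y$. Let $\mathcal C$ be a family of at most $N$ subsets of $U$, and let $\varepsilon\in(0,1/4]$. If $\Pr[\pi(P)\ne\pi'(P)]\le\varepsilon$ for every $P\in\mathcal C$, then*
$$
H\big((\pi(P))_{P\in\mathcal C}\mid Y\big)=O\big(\varepsilon L\log(N/\varepsilon)\big).
$$

*Proof.* Let $g_1,g_2,\dots$ be independent and distributed as $\pi^{-1}\pi'$. Put $\gamma_0=\mathrm{id}$ and $\gamma_{j+1}=g_{j+1}\gamma_j$. With $J=\lfloor1/(4\varepsilon)\rfloor$,
$$
\sum_{j=0}^{J}\big(H(\gamma_{j+1})-H(\gamma_j)\big)=H(\gamma_{J+1})\le L.
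$$
Hence $H(\gamma_{j+1})-H(\gamma_j)\le4\varepsilon L$ for some $j\le J$. Let $\gamma$ be distributed as $\gamma_j$ and independent of $(\pi,\pi',Y)$.

Each factor of $\gamma$ maps a given $P\in\mathcal C$ onto itself, except with probability at most $\varepsilon$. By the union bound,
$$
\Pr[\gamma(P)\ne P]\le1/4.\tag{4}
$$
At the same time, multiplying by $\gamma$ hides most of $\pi$. Indeed,
$$
H(\gamma_{j+1})=H(\pi^{-1}\pi'\gamma)\ge H(\pi'\gamma\mid\pi,Y)=H(\pi'\gamma\mid Y)=H(\pi\gamma\mid Y),
$$
whereas $H(\pi\gamma\mid\pi,Y)=H(\gamma_j)$. Therefore
$$
I(\pi;\pi\gamma\mid Y)\le4\varepsilon L.\tag{5}
$$

Take $m=\lceil8\ln(16N/\varepsilon^2)\rceil$ independent copies $\gamma^{(1)},\dots,\gamma^{(m)}$ of $\gamma$, and let $Z=(\pi\gamma^{(1)},\dots,\pi\gamma^{(m)})$. The coordinates of $Z$ are independent given $(\pi,Y)$. Subadditivity of entropy and (5) then give
$$
I(\pi;Z\mid Y)\le4m\varepsilon L.
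$$

Write $W=(\pi(P))_{P\in\mathcal C}$. Guess $\pi(P)$ to be the most frequent of the sets $\pi\gamma^{(i)}(P)$. By (4) and Hoeffding's inequality, this guess is wrong with probability at most $e^{-m/8}$. So $W$ can be guessed from $Z$ with error at most $Ne^{-m/8}\le\varepsilon^2/16$. By (F4),
$$
H(W\mid Z)\le\varepsilon/2+\varepsilon^2L/16\le\varepsilon L.
$$
Since $W$ is a function of $\pi$,
$$
H(W\mid Y)\le I(\pi;Z\mid Y)+H(W\mid Z)\le(4m+1)\,\varepsilon L,
$$
as claimed. ∎

The second lemma shows that an unlinked part has a predictable image, even when a permutation scatters it among frozen parts. This is why the footprint records preimages as well as images.

**Lemma C.2.** *Fix a configuration. If $\sigma,\sigma'\in\Gamma$ have the same footprint and neither links the active part $P$, then $\sigma(P)=\sigma'(P)$ and $\sigma^{-1}(P)=\sigma'^{-1}(P)$.*

*Proof.* Take $i\in P$ and put $j=\sigma'(i)$. Let $Q$ be the part containing $j$, and let $P'$ be the part containing $\sigma^{-1}(j)$.

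The part $P'$ is active. Otherwise $j\in\sigma(P')=\sigma'(P')$, which would put $i$ in a frozen part.

The part $Q$ lies in the $\sigma$-component of $P$. If $Q$ is active, then $Q=P$, because $\sigma'$ does not link $P$. If $Q$ is frozen, then $i\in\sigma'^{-1}(Q)=\sigma^{-1}(Q)$, so $\sigma(P)$ meets $Q$.

Since $\sigma(P')$ meets $Q$, the active part $P'$ also lies in the $\sigma$-component of $P$. As $\sigma$ does not link $P$, it follows that $P'=P$, that is, $j\in\sigma(P)$. Hence $\sigma'(P)\subseteq\sigma(P)$, and equality holds because both sets have size $|P|$.

The inverses $\sigma^{-1}$ and $\sigma'^{-1}$ also have equal footprints, and neither links $P$. Applying the same argument to them gives the second claim. ∎
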